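# Tight Approximation Thresholds for Online Submodular Scheduling with Prerequisites

Claude

*Autonomous unpublished manuscript*

**Keywords:** online algorithms, submodular functions, precedence constraints, branching processes

## Abstract

We study how to learn schedules for a stream of jobs when some actions can be performed only after others. The prerequisites form a forest of depth $d$, and progress on each job is a monotone submodular function of the multiset of completed actions. For $d=1$, Streeter and Golovin obtained the optimal ratios $1-1/e$ for coverage by a deadline and $4$ for mean completion time.

We determine both thresholds at every depth. Let $\alpha_0=1$ and $\alpha_{j+1}=1-e^{-\alpha_j}$. We give a polynomial-time online algorithm with ratio $\alpha_d$ for coverage, with the budget met in expectation, and ratio $4/\alpha_{d-1}$ for mean completion time, truncated at a given horizon. It observes only the progress of its own schedules, and its regret over $n$ obliviously chosen jobs grows as $\tilde O(\sqrt n)$. For every fixed $d$, improving either ratio is NP-hard even offline.

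We also determine the entire completion-time curve that can be guaranteed in polynomial time. It is an explicit transform of the optimal curve, slowed by the factor $1/\alpha_{d-1}$. Up to vanishing error, our algorithm attains it simultaneously at all hard deadlines that are long compared with $d$ times the longest chain of prerequisites. For fixed $d$ and any prescribed optimal curve, exceeding it by a constant at even one deadline is NP-hard. In this long-deadline regime, one algorithm therefore has the optimal ratio for every distribution of deadlines.

## 1 Introduction

This paper concerns online resource allocation in which work is shared between actions. A preprocessed formula can be handed to many solvers, and a joined table can be tested against many predicates. The shared step may accomplish nothing by itself. Its value depends on what follows it, and the number of possible continuations is exponential.

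Streeter and Golovin [20] showed how to learn schedules when no action depends on another. Their algorithm rewards each action for its immediate gain, so it has no incentive to select a step that merely enables others. We give a rule for passing part of each gain back to the steps that made it possible. With this rule, one expert per action still suffices, and the resulting approximation guarantees are the best possible in polynomial time.

### 1.1 Formal setup

We are given a set $\mathcal A$ of $N\ge2$ *actions*, where action $v$ has duration $\tau_v\ge1$. The actions are the nodes of a rooted forest. Its *depth* $d$ is the largest number of actions on a root-to-leaf path, and $h$ is the largest total duration of such a path.

A *schedule* is a sequence of actions, with repetitions allowed, in which every non-root action is preceded somewhere by its parent. A multiset of actions is *closed* if it contains the parent of each of its non-root members. Thus the closed multisets are those that can be arranged into schedules. We write $\ell(\cdot)$ for total duration, $O_v$ for the multiplicity of $v$ in $O$, and $S_{\langle t\rangle}$ for the multiset of actions that $S$ has completed by time $t$.

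A *job* is a function $f$ from multisets of actions to $[0,1]$ with $f(\emptyset)=0$. Writing $f(A\mid K)=f(K+A)-f(K)$, we require:

1. (monotonicity) $f(v\mid K)\ge0$;
2. (submodularity) $f(v\mid K')\le f(v\mid K)$ whenever $K\subseteq K'$.

Adding actions one at a time gives
$$f(A\mid K')\le f(A\mid K)\quad(K\subseteq K'),\qquad f(A+B\mid K)\le f(A\mid K)+f(B\mid K).\tag{1.1}$$
In a *coverage job*, each action covers part of a finite weighted ground set, and $f$ is the weight covered.

The *coverage* of $S$ at deadline $T$ is $f(S_{\langle T\rangle})$. Its *cost* up to time $T$ is
$$c^T(f,S)=\int_0^T\bigl(1-f(S_{\langle t\rangle})\bigr)\,dt,$$
and $c=c^\infty$ is the mean completion time.

In the online problem, jobs $f_1,\dots,f_n$ are fixed in advance and presented in order. We choose $S_i$ without knowing $f_i$, and then observe $f_i$ on the prefixes of $S_i$ only. This is the partially transparent feedback model of [20]. Our benchmark is
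$$p^*(s)=\max\Bigl\{\tfrac1n\textstyle\sum_i f_i(O): O\text{ closed},\ \ell(O)\le s\Bigr\},$$
which may use a different schedule for each deadline $s$.

**Example 1.** Let each root run a deterministic preprocessor and store its output. Let each leaf run a randomized solver on its parent's output for a specified time. If one execution of $v$ solves the instance with probability $r_v$, independently of the others, then $f(K)=1-\prod_v(1-r_v)^{K_v}$ is a job. Here $d=2$, and a preprocessor is paid for once however many solvers use it.

### 1.2 The greedy transform

A *profile* is a nondecreasing function $p:[0,\infty)\to[0,1]$ with $p(0)=0$ and $\sup_{s>0}p(s)/s<\infty$. For $u\ge0$, let
$$\psi_p(u)=\sup_{s>0}\frac{p(s)-u}{s}.$$
This is the least $\lambda\ge0$ such that $p(s)\le u+\lambda s$ for all $s$. The function $\psi_p$ is continuous and nonincreasing, so
$$U'(t)=\psi_p(U(t)),\qquad U(0)=0$$
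has a unique solution on $[0,\infty)$. We call it the *greedy transform* $\mathcal Gp$. For example, the transform of $\min\{1,s\}$ is $1-e^{-t}$.

**Fact 1.** *The function $\mathcal Gp$ is concave, nondecreasing and at most $1$. It depends only on the least concave majorant of $p$, and $\mathcal G$ commutes with rescaling time. If $p\le p'+\epsilon$, then $\mathcal Gp\le\mathcal Gp'+\epsilon$. Finally, $\mathcal Gp(t)\ge(1-e^{-t/s})p(s)$ for all $s>0$.*

The first two sentences follow from the definition. The third follows by comparing solutions, since $\psi_p(u+\epsilon)\le\psi_{p'}(u)$. The last follows from $U'\ge(p(s)-U)/s$.

### 1.3 Summary of results

Define $\alpha_0=1$ and $\alpha_{j+1}=1-e^{-\alpha_j}$. Then $\alpha_j$ is the probability that a branching process with Poisson(1) offspring survives for $j$ generations. The sequence decreases, $\alpha_j\ge1/(j+1)$, and $\alpha_j\sim2/j$.

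Our main result identifies
$$t\longmapsto\mathcal Gp^*(\alpha_{d-1}t)$$
as the completion curve achievable in polynomial time. Up to regret, our online algorithm attains it at every integer budget met in expectation (Theorem 3). It attains it at every hard deadline $t$ with a further loss of $8(dh/t)^{1/4}$ (Theorem 5). Conversely, for every fixed depth and profile, a constant improvement at any deadline is NP-hard (Theorem 1).

The thresholds for the two objectives of [20] are as follows (Theorems 2–4).

| Depth | 1 | 2 | 3 | $d$ |
|---|---|---|---|---|
| Coverage, budget in expectation | 0.632 | 0.469 | 0.374 | $\alpha_d$ |
| Cost, truncated at a horizon | 4 | 6.328 | 8.537 | $4/\alpha_{d-1}$ |

The coverage regret is at most $3T\sqrt{nN\ln N}$, and the expected computation is $O(NT)$ arithmetic operations per job. Neither bound depends on the depth. Corollary 1 gives the threshold for an arbitrary distribution of long deadlines.

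Section 4.6 extends the guarantees for expected budgets and cost to alternative prerequisites, to very deep forests, and to actions with visible random outcomes. In the last case the benchmark may adapt to those outcomes.

### 1.4 Problems that fit into this framework

Depth one contains MAX $k$-COVERAGE, MIN-SUM SET COVER, PIPELINED SET COVER and the choice of restart schedules from a finite set of run lengths. Greater depth captures portfolios with shared preprocessing, as in Example 1. It also captures filter ordering over a tree of foreign-key lookups: a record is a job, a lookup enables further lookups and tests, and the job ends when some test rejects the record. For a single coverage job, maximizing coverage is the budgeted form of GROUP STEINER TREE on a tree.

## 2 Related Work

Without prerequisites, the hardness of the ratios $1-1/e$ and $4$ is due to Feige [5] and to Feige, Lovász and Tetali [6]. The greedy order also performs well for all $L_p$ norms of the cover times [10], with tight constants established by Bansal et al. [2]. We are not aware of an earlier characterization for every profile, even at depth one.

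Previous work on prerequisites is offline. Happach, Hellerstein and Lidbetter [12] reduce min-sum ordering to a maximum-density problem at a loss of $4$. They obtain ratio $4$ for pipelined set cover under OR-precedence constraints forming an in-forest. Szyfelbein and Dereniowski [21] relate precedence-constrained covering to group Steiner problems. General submodular objectives on trees have been handled by recursive greedy algorithms [4, 13], with polylogarithmic guarantees.

The closest precedents for our constants concern explicit covering problems. Our random schedules are a Poisson version of the tree rounding of Garg, Konjevod and Ravi [9]. The recursion $\alpha\mapsto1-e^{-\alpha}$ appears in the analysis of that rounding by Byrka and Rybicki [3], for multilevel facility location. These arguments use a linear program with a separate flow for each element to be covered. No such program is available when the jobs are unknown submodular functions. Our hardness proof composes covering instances in the manner of Halperin and Krauthgamer [11] and Krishnaswamy and Sviridenko [15], and uses weighted copies as in [6].

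From [20] we take the use of one learner per time slot and the selection of actions at rates inversely proportional to their durations. The exponential weights in our credit rule descend from non-oblivious local search [8] and distorted greedy algorithms [7]. Related potentials are used for submodular bandits in [18]. Our main technical contribution is Lemma 1, which composes such weights through a forest into nonnegative payoffs for individual actions, observable from a single run. The general online conversions of [14, 17] require a low-dimensional linear objective or a suitable greedy structure, and do not directly provide these payoffs.

For unrestricted prerequisite graphs, the covering problem contains DIRECTED STEINER TREE. Recent work [19] rules out polynomial-time polylogarithmic approximation for that problem unless FPT = W[1].

## 3 Offline Results

We first state the limits on efficient algorithms. We then describe the random schedules from which our online algorithm is built.

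### 3.1 Computational complexity

**Theorem 1.** *Fix $d\ge1$, a profile $p$ and $\epsilon>0$. There is a polynomial-time map from SAT formulas to a forest of depth $d$, a coverage job $f$ and an integer $R\ge h/\epsilon$, with the following properties. The durations and $R$ are polynomially bounded integers.*

1. *If the formula is satisfiable, a single schedule $S$ has $f(S_{\langle sR\rangle})\ge p(s)-\epsilon$ for all $s\ge0$.*
2. *Otherwise, every schedule $S$ has $f(S_{\langle tR\rangle})\le\mathcal Gp(\alpha_{d-1}t)+\epsilon$ for all $t\ge0$.*

In the first case, any schedule that exceeds the bound of the second case at even one deadline certifies satisfiability. Knowing $p$ and the deadline in advance therefore does not help.

**Theorem 2.** *For fixed $d$ and $\epsilon>0$, it is NP-hard to approximate coverage within $\alpha_d+\epsilon$, or cost within $4/\alpha_{d-1}-\epsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no online algorithm with polynomial expected running time attains either ratio with regret $\mathrm{poly}(N,T,h)\,n^{1-\Omega(1)}$. This holds even with full access to past jobs, a coverage budget met only in expectation, and costs truncated at $T$.*

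Both theorems are proved in Appendix A.

### 3.2 Cascades

Fix $x\in\mathbb R_{>0}^{\mathcal A}$ whose entries on the roots sum to at most $1$.

> **Procedure Cascade$(v)$**
>
> 1. Perform $v$.
> 2. For each child $w$ of $v$, draw an independent Poisson process of rate $x_w/x_v$ on $[0,1]$.
> 3. Visit all the resulting points in increasing order. At a point belonging to $w$, run an independent Cascade$(w)$.

A *batch* selects at most one root, choosing $v$ with probability $x_v$, and runs its cascade. A batch is a schedule, and by induction it performs each action $v$ exactly $x_v$ times in expectation. We call these executions the *copies* of $v$. The point $\theta\in[0,1]$ that creates a non-root copy is its *birth point*.

### 3.3 Sharing credit

Suppose a batch is run on job $f$ after a multiset $K$ has been performed. A copy $c$ and its descendants occupy a contiguous part of the batch. Let $G(c)$ be the increase in $f$ during that part.

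The *height* of an action is the largest number of edges on a downward path from it. If $c$ is born at $\theta$ to a copy of an action of height $j$, give it weight
$$\omega(c)=e^{-\alpha_{j-1}(1-\theta)}.$$
The root copy has weight $1$. Let $W(c)$ be the product of the weights of $c$ and its ancestors. The *credit* of $c$ is
$$W(c)\Bigl(G(c)-\sum_{c'\text{ child of }c}\omega(c')G(c')\Bigr).$$
Weights are at most $1$, so credits are nonnegative. Their sum telescopes to the total gain of the batch. They can be computed from the birth points and the values of $f$ on prefixes of the schedule.

Let $C_v$ be the total credit of the copies of $v$, and put $g_v=\mathbb E[C_v]/x_v$. Each copy has credit at most $1$, so $0\le g_v\le1$. The next lemma says that these numbers value every feasible plan at a fixed fraction of its true gain or more, however poorly $x$ was chosen.

**Lemma 1.** *For every $x$, $f$ and $K$, and every closed multiset $O$,*
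$$\sum_vO_vg_v\ge\alpha_{d-1}f(O\mid K).$$

*Proof.* For $u$ in the subtree of $v$, let $g_u^v(K)$ be $x_v/x_u$ times the expected total credit of $u$ when Cascade$(v)$ is run after $K$, with its first copy treated as a root copy. Let $j$ be the height of $v$. We show by induction on $j$ that
$$\sum_uO_u\,g_u^v(K)\ge\alpha_jf(O\mid K)\tag{3.1}$$
for all $K$ and all multisets $O$ that are closed within the subtree of $v$. The empty multiset is trivial, so let $m=O_v\ge1$.

If $j=0$, the left side is $mf(v\mid K)$, and (1.1) applies.

Now let $j\ge1$, and write $a=\alpha_{j-1}$ and $\omega(\theta)=e^{-a(1-\theta)}$. Let $K_\theta$ consist of $K$, the first copy of $v$, and the complete cascades of its children born before $\theta$. Thus $K_0=K+v$. Put
$$\Phi(\theta)=\mathbb E[f(K_\theta)]-f(K_0).$$

Copies of a child $w$ are born at rate $x_w/x_v$, independently of what has happened earlier. By the Mecke formula for Poisson processes [16], every $u$ in the subtree of $w$ satisfies
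$$g_u^v(K)=\int_0^1\omega(\theta)\,\mathbb E[g_u^w(K_\theta)]\,d\theta.\tag{3.2}$$
Here the birth rate has been absorbed by the identity $(x_v/x_u)(x_w/x_v)=x_w/x_u$.

The same formula shows that $\Phi$ is absolutely continuous, and that the expected weighted gain of the children is $\int_0^1\omega\Phi'$. Since $\Phi(0)=0$, $\omega(1)=1$ and $\omega'=a\omega$, integration by parts gives
$$g_v^v(K)=f(v\mid K)+\Phi(1)-\int_0^1\omega\Phi'=f(v\mid K)+a\int_0^1\omega\Phi.\tag{3.3}$$

Write $O=mv+O'$ and $O'=\sum_wO^w$, where $O^w$ lies in the subtree of the child $w$. Each $O^w$ is closed within that subtree, and $w$ has height at most $j-1$. Therefore
$$
\begin{aligned}
\sum_{u\ne v}O_ug_u^v(K)
&\ge a\int_0^1\omega(\theta)\sum_w\mathbb E[f(O^w\mid K_\theta)]\,d\theta&&\text{((3.2) and induction)}\\
&\ge a\int_0^1\omega(\theta)\,\mathbb E[f(O'\mid K_\theta)]\,d\theta&&\text{(by (1.1))}\\
&\ge a\int_0^1\omega(\theta)\bigl(f(O'\mid K_0)-\Phi(\theta)\bigr)\,d\theta&&\text{(monotonicity)}\\
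&=\alpha_jf(O'\mid K+v)-a\int_0^1\omega\Phi.
\end{aligned}
$$
Add $m$ times (3.3). Because $m\ge1$ and $\Phi\ge0$, the credit retained by $v$ pays for the subtracted integral. Hence
$$\sum_uO_ug_u^v(K)\ge mf(v\mid K)+\alpha_jf(O'\mid K+v)\ge\alpha_jf(O\mid K),$$
where the last step uses (1.1). This proves (3.1).

Finally, if $v$ is the root of the tree containing $u$, then $g_u=g_u^v(K)$. Sum (3.1) over the roots, whose heights are at most $d-1$, and apply (1.1). ∎

### 3.4 The duration of a batch

Let $q$ be a strictly positive probability distribution on $\mathcal A$, and let $Q_v$ be its total mass on the proper descendants of $v$. For $\Delta\in[h,\infty]$, set
$$x_v=\frac{q_v}{\tau_v}+\frac{Q_v}{\Delta}.\tag{3.4}$$
The root entries sum to at most $1$, because $\tau_v,\Delta\ge1$. The second term makes prerequisites run more often, with smaller cascades beneath them.

**Lemma 2.** *The duration $\ell$ of a batch satisfies $1\le\mathbb E[\ell]\le1+h/\Delta$ and $\mathbb E[\ell^2]\le4d\Delta$.*

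*Proof.* We have $\mathbb E[\ell]=\sum_v\tau_vx_v=1+\Delta^{-1}\sum_v\tau_vQ_v$, and the last sum is at most $h$.

Let $D_v$ be the duration of Cascade$(v)$ and let $m_v=\mathbb E[D_v]$. Then $x_vm_v$ is the sum of $\tau_ux_u$ over the subtree of $v$. The proper descendants contribute at most $Q_v(1+(h-\tau_v)/\Delta)$, while $x_v\ge Q_v/\Delta$. For finite $\Delta$, this gives $m_v\le\Delta+h\le2\Delta$.

The variance formula for a compound Poisson sum gives
$$x_v\mathbb E[D_v^2]=x_vm_v^2+\sum_{w\text{ child of }v}x_w\mathbb E[D_w^2].$$
Unrolling from the roots,
$$\mathbb E[\ell^2]=\sum_vx_vm_v^2\le2\Delta\sum_vx_vm_v\le2\Delta d\,\mathbb E[\ell]\le4d\Delta.\qquad∎$$

## 4 Online Algorithms

Throughout this section, let
$$a=\alpha_{d-1},\qquad\delta=3\sqrt{N\ln N/n},\qquad\gamma=\min\Bigl\{\tfrac12,\sqrt{N\ln N/(2n)}\Bigr\}.$$

### 4.1 Background: exponential weights

We use the update rule of **Exp3** [1]. It keeps weights $w_v$, initially $1$, and proposes the distribution $q_v=(1-\gamma)w_v/\sum_uw_u+\gamma/N$. On receiving a vector $y\ge0$, it multiplies $w_v$ by $e^{\gamma y_v/N}$. Our vectors can have several nonzero entries, so we record the form of its analysis that we need.

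**Lemma 3.** *If $\langle q^i,y^i\rangle\le1$ on every round $i$, then for every $v$,*
$$\sum_i\langle q^i,y^i\rangle\ge(1-\gamma)\sum_iy_v^i-\frac\gamma N\sum_{i,u}y_u^i-\frac{N\ln N}\gamma.$$

*Proof.* Let $\eta=\gamma/N$. Then $\eta y_u^i\le q_u^iy_u^i\le1$. Since $e^z\le1+z+z^2$ on $[0,1]$, the logarithm of the total weight increases on round $i$ by at most
$$\frac{\eta\langle q^i,y^i\rangle+\eta^2\sum_uy_u^i}{1-\gamma}.$$
Its total increase is at least $\eta\sum_iy_v^i-\ln N$. Rearranging proves the lemma. ∎

### 4.2 The online cascade algorithm

> **Algorithm OC**
>
> Input: an integer $L$ and parameters $\Delta_1,\dots,\Delta_L\in[h,\infty]$.
>
> Start $L$ copies $\mathcal E_1,\dots,\mathcal E_L$ of the update rule. For $i$ from $1$ to $n$:
>
> 1. For each $t$, obtain $q$ from $\mathcal E_t$, form $x$ by (3.4) with $\Delta=\Delta_t$, and independently draw a batch.
> 2. Run the concatenation $S_i$ of these $L$ batches on job $f_i$.
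> 3. For each $t$, compute the credits $C_v$ earned in batch $t$, and give $\mathcal E_t$ the vector $y_v=C_v/(\tau_vx_v)$.

By Lemma 2, a batch contains at most two copies in expectation. The algorithm therefore uses $O(NL)$ expected arithmetic and sampling operations per job.

Let $K_{i,t}$ be the multiset formed by the first $t$ batches of $S_i$, and put
$$u_t=\frac1n\sum_i\mathbb E[f_i(K_{i,t})].$$
We compare $u_t$ with the sequence defined by $z_0=0$ and $z_{t+1}=z_t+a\psi_{p^*}(z_t)$.

**Lemma 4.** *For $0\le t\le L$, we have $u_t\ge z_t-t\delta$ and $z_t\ge\mathcal Gp^*(at)$.*

*Proof.* Since $p^*(s)=0$ for $s<1$, for $u\in[0,1]$ we can write
$$M(u):=u+a\psi_{p^*}(u)=\sup_{s\ge1}\Bigl\{\Bigl(1-\frac as\Bigr)u+\frac asp^*(s)\Bigr\}.$$
Thus $M$ is nondecreasing and $1$-Lipschitz, and it maps $[0,1]$ into itself. Concavity gives $\mathcal Gp^*(a(t+1))\le M(\mathcal Gp^*(at))$. The second claim follows by induction.

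For the first claim we may assume $\delta<1$, so that $\gamma<1/2$. Fix $t\ge1$. Condition on the earlier jobs and on the first $t-1$ batches of job $i$. Let $g^i$ be the vector of §3.3 for batch $t$ under this conditioning. The conditional mean of $y_v^i$ is $g_v^i/\tau_v\le1$.

Since $q_v\le\tau_vx_v$, the quantity $\langle q^i,y^i\rangle$ is at most the gain of the batch, which is at most $1$. Taking expectations in Lemma 3 gives, for every $v$,
$$u_t-u_{t-1}+\delta\ge\frac1n\sum_i\frac{\mathbb E[g_v^i]}{\tau_v}.\tag{4.1}$$
Here we used $2\gamma+N\ln N/(\gamma n)\le\delta$.

Let $O$ attain $p^*(s)$. The numbers $\tau_vO_v/s$ sum to at most $1$, and the left side of (4.1) is nonnegative. Combining the inequalities (4.1) with these weights and applying Lemma 1 yields
$$u_t-u_{t-1}+\delta\ge\frac a{sn}\sum_i\mathbb E[f_i(O\mid K_{i,t-1})]\ge\frac as\bigl(p^*(s)-u_{t-1}\bigr).$$
Taking the supremum over $s$ gives $u_t\ge M(u_{t-1})-\delta$. The properties of $M$ now give $u_t\ge z_t-t\delta$ by induction. ∎

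### 4.3 Maximizing coverage

**Theorem 3.** *Run **OC** with every $\Delta_t=\infty$. For every integer $T\le L$, the first $T$ batches of each schedule have expected duration $T$, and*
$$u_T\ge\mathcal Gp^*(\alpha_{d-1}T)-T\delta\ge\alpha_d\,p^*(T)-T\delta.$$
*In particular, the expected $\alpha_d$-regret for coverage is at most $3T\sqrt{nN\ln N}$.*

*Proof.* Combine Lemmas 2 and 4 with Fact 1, using $1-e^{-a}=\alpha_d$. ∎

### 4.4 Minimizing cost

Fix a horizon $T\ge1$. Add an isolated action $\bot$ that idles for time $T$, and extend each job by giving value $1$ to every multiset containing $\bot$. The extension is again a job. It does not change $c^T$, because $\bot$ cannot finish before time $T$. In this subsection, $N$ counts $\bot$ as well.

**Theorem 4.** *Let $n\ge3$. Run **OC** on the extended instance, with every $\Delta_t=\infty$ and $L=\lceil(T/\alpha_{d-1})\ln n\rceil$. Then*
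$$\frac1n\sum_i\mathbb E[c^T(f_i,S_i)]\le\frac4{\alpha_{d-1}}\int_0^T(1-p^*(s))\,ds+2L^2\delta+\frac Tn.$$
*The integral is at most $\min_S\frac1n\sum_ic^T(f_i,S)$. Hence the expected $(4/\alpha_{d-1})$-regret is $O\bigl((dT\ln n)^2\sqrt{nN\ln N}\bigr)$.*

*Proof.* Let $r_t=1-z_t$ and $\lambda_t=\psi_{p^*}(z_t)$. In the extended instance $p^*(T)=1$, so $\lambda_t\ge r_t/T$. It follows that $r_L\le e^{-aL/T}\le1/n$.

We next use the area argument of [6, 20]. Suppose $r_t>0$. For $s\le r_t/(2\lambda_t)$ we have $1-p^*(s)\ge r_t-\lambda_ts\ge r_t/2$. The rectangles
$$[0,\,r_t/(2\lambda_t)]\times(r_{t+1}/2,\,r_t/2]$$
are therefore disjoint and lie under the graph of $1-p^*$. Since $r_t-r_{t+1}=a\lambda_t$, the area of rectangle $t$ is $ar_t/4$. Thus
$$\sum_tr_t\le\frac4a\int_0^T(1-p^*(s))\,ds.$$

During batch $t$, the unfinished fraction of job $i$ is at most $1-f_i(K_{i,t-1})$. Given the past, that batch has expected duration $1$. Any time remaining after the last batch contributes at most $T(1-f_i(K_{i,L}))$. By Lemma 4, the average expected cost is at most
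$$\sum_{t=0}^{L-1}(r_t+t\delta)+T(r_L+L\delta).$$
The theorem follows because $T\le L$. ∎

### 4.5 Hard deadlines

With finite $\Delta_t$, elapsed time concentrates and the guarantee holds on the actual clock.

**Theorem 5.** *Run **OC** with $\Delta_j=h\max\{1,(j/(dh))^{1/4}\}$. For every real $t\in(0,L]$,*
$$\frac1n\sum_i\mathbb E\bigl[f_i(S_{i\langle t\rangle})\bigr]\ge\mathcal Gp^*(\alpha_{d-1}t)-8\Bigl(\frac{dh}t\Bigr)^{1/4}-t\delta.$$

*Proof.* Let $\kappa=(dh/t)^{1/4}$. We may assume $\kappa<1/8$, and then $\kappa t\ge1$. Put $m=\lfloor(1-3\kappa)t\rfloor\ge(1-4\kappa)t$.

Given the history before job $i$, its batches are independent. By Lemma 2, the total duration of the first $m$ has mean at most
$$m+\sum_{j\le m}(dh/j)^{1/4}\le m+\tfrac43\kappa t\le(1-\kappa)t.$$
Its variance is at most $4dth/\kappa=4\kappa^3t^2$. By Chebyshev's inequality, it exceeds $t$ with probability at most $4\kappa$.

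The average coverage at time $t$ is therefore at least $u_m-4\kappa$. Lemma 4 and concavity give $u_m\ge(1-4\kappa)\mathcal Gp^*(at)-t\delta$, which completes the proof. ∎

Now let $\nu$ be a probability distribution on $(0,\infty)$, and score schedules at time scale $T$ by
$$V(f,S)=\int f(S_{\langle tT\rangle})\,d\nu(t).$$
This awards utility $\nu([t,\infty))$ for finishing at time $tT$. Fixed deadlines, exponential discounting and linearly declining rewards are special cases. Define
$$\rho_d(\nu)=\inf_p\frac{\int\mathcal Gp(\alpha_{d-1}t)\,d\nu(t)}{\int p(t)\,d\nu(t)},$$
where $p$ ranges over profiles with positive denominator.

**Corollary 1.** *Fix $d$ and $\nu$. As $h/T$, $T/L$ and $L\delta$ tend to zero, the algorithm of Theorem 5, which knows neither $\nu$ nor $T$, satisfies*
$$\frac1n\sum_i\mathbb E[V(f_i,S_i)]\ge\rho_d(\nu)\,\sup_S\frac1n\sum_iV(f_i,S)-o(1).$$
*For every $\epsilon>0$, achieving ratio $\rho_d(\nu)+\epsilon$ offline is NP-hard, even when $h/T\le\epsilon$.*

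*Proof.* Integrate Theorem 5, using the profile $s\mapsto p^*(sT)$. The error at each deadline can be capped at $1$, so its integral vanishes by dominated convergence. For hardness, choose $p$ within $\epsilon/2$ of the infimum. Apply Theorem 1 with a sufficiently small error and $T=R$. ∎

### 4.6 More general prerequisites

The following extensions are proved in Appendix A.

**Theorem 6.** *Theorems 3 and 4 extend to each of these settings.*

1. *(Alternative prerequisites.) The actions form an acyclic digraph with at most $d$ nodes on each path, and a non-source action requires any one of its in-neighbors. Here $N$ is replaced by the number of paths starting at sources, which is polynomial for fixed $d$.*
2. *(Deep forests.) The forest is arbitrary, and repeating an action never changes the value of a job. Here $d$ may be replaced by $1+\lfloor\log_2N\rfloor$, and $N$ by $N^2$.*
3. *(Visible outcomes.) Each execution of $v$ reveals an independent outcome from a known finite distribution that does not depend on the job. Each child of $v$ is enabled by one specified outcome, and jobs are defined on multisets of action–outcome pairs. Here $p^*(s)$ is the best expected average coverage by time $s$ among all policies that adapt to the outcomes.*

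## 5 Open Problems

1. *Long actions and hard deadlines.* Theorem 5 is informative when $t$ is much larger than $dh$. What is the optimal trade-off between deadlines comparable to a single chain of prerequisites?
2. *Order-dependent jobs.* The jobs of [20] may depend on the order of actions. Lemma 1 uses order-independence when it separates a plan into subtrees. What ratios are possible without it when $d\ge2$?
3. *Informative outcomes.* In Theorem 6, outcomes carry no information about the job. Which classes of policies can be matched when they do?

## 6 Conclusions

For order-independent submodular jobs and any fixed depth, we found the optimal polynomial-time ratios for expected-budget coverage and for truncated mean completion time. We also found the optimal completion curve at long deadlines. In each case, prerequisites have the same effect: they slow the greedy curve by the factor $1/\alpha_{d-1}$. Learning the schedule online from its own runs adds only a vanishing error.

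## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[2] N. Bansal, J. Batra, M. Farhadi, and P. Tetali. Improved approximations for min sum vertex cover and generalized min sum set cover. arXiv:2007.09172, 2020.

[3] J. Byrka and B. Rybicki. Improved LP-rounding approximation algorithm for $k$-level uncapacitated facility location. In *ICALP*, 2012.

[4] G. Calinescu and A. Zelikovsky. The polymatroid Steiner problems. *Journal of Combinatorial Optimization*, 2005.

[5] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[6] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4):219–234, 2004.

[7] M. Feldman. Guess free maximization of submodular and linear sums. *Algorithmica*, 2021.

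[8] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 2014.

[9] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 2000.

[10] D. Golovin, A. Gupta, A. Kumar, and K. Tangwongsan. All-norms and all-$L_p$-norms approximation algorithms. In *FSTTCS*, 2008.

[11] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, 2003.

[12] F. Happach, L. Hellerstein, and T. Lidbetter. A general framework for approximating min sum ordering problems. arXiv:2004.05954, 2020.

[13] S. Im, V. Nagarajan, and R. van der Zwaan. Minimum latency submodular cover. arXiv:1110.2207, 2011.

[14] S. Kakade, A. Kalai, and K. Ligett. Playing games with approximation algorithms. In *STOC*, 2007.

[15] R. Krishnaswamy and M. Sviridenko. Inapproximability of the multi-level uncapacitated facility location problem. In *SODA*, 2012.

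[16] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[17] R. Niazadeh, N. Golrezaei, J. Wang, F. Susan, and A. Badanidiyuru. Online learning via offline greedy algorithms: Applications in market design and optimization. arXiv:2102.11050, 2021.

[18] I. Nikolaou and E. Terzi. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808, 2026.

[19] Superpolylogarithmic hardness of approximation for directed Steiner tree and node-weighted group Steiner tree. arXiv:2612.31515, 2026.

[20] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. Technical Report CMU-CS-07-171, Carnegie Mellon University, 2007.

[21] M. Szyfelbein and D. Dereniowski. Precedence-constrained decision trees and coverings. arXiv:2602.21312, 2026.

## Appendix A: Additional Proofs

We use Feige's theorem [5] in its form for all budgets, as used in [6].

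**Fact 2.** *For every $\eta>0$, there is a polynomial-time map from SAT formulas to a family of subsets of a ground set $E$ and an integer $k\ge1$ with the following properties. If the formula is satisfiable, $k$ of the sets cover $E$. Otherwise, for every $m\ge0$, any $m$ sets cover at most a fraction $1-e^{-m/k}+\eta$ of $E$.*

The usual restriction that $m/k$ be bounded by a constant can be dropped, since the claim is trivial for $m/k\ge\ln(1/\eta)$.

**Lemma 5.** *Fix $d\ge1$ and $\epsilon>0$. There is a polynomial-time map from SAT formulas to a forest of depth $d$, a coverage job $f$ and a number $B\ge h$, where $B$ and the durations are polynomially bounded integers. If the formula is satisfiable, some closed set of duration at most $B$ has value $1$. Otherwise, every closed multiset of duration $bB$ has value at most $1-e^{-\alpha_{d-1}b}+\epsilon$.*

*Proof.* Apply Fact 2 with a small $\eta$. Constants in $O(\eta)$ will depend only on $d$. We construct forests $F_j$ on the uniformly weighted ground sets $E^j$, with budgets $B_j$. Only leaves cover elements.

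The forest $F_1$ has one action of duration $1$ for each set in the family, and $B_1=k$. Given $F_j$, put
$$a=\alpha_{j-1},\qquad\sigma^*=\frac{e^a-1}a-1>0,$$
and choose a positive rational $\sigma$ within $\eta$ of $\sigma^*$. For each set $A$ in the family, $F_{j+1}$ has a root of duration $\sigma B_j$, whose children are the roots of a separate copy of $F_j$. A leaf in this copy that previously covered $X$ now covers $A\times X$. Let $B_{j+1}=k(1+\sigma)B_j$.

If the formula is satisfiable, choosing a $k$-set cover at every level covers $E^j$ within time $B_j$.

Suppose it is unsatisfiable. Repetitions add no coverage, so we consider closed sets. We claim that a closed set of duration $bB_j$ in $F_j$ covers at most $1-e^{-\alpha_{j-1}b}+O(\eta)$. For $j=1$ this is Fact 2.

For the inductive step, the tangent to $1-e^{-ab}$ at $b=1$ gives
$$1-e^{-ab}\le\alpha_j+ae^{-a}(b-1)=\alpha_j\frac{\sigma^*+b}{1+\sigma^*}.$$
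Take a closed set of duration $bB_{j+1}$ in $F_{j+1}$. For each chosen root $A$, let $b_AB_j$ be the time spent beneath it, and let $\beta_A$ be the fraction of $E^j$ covered in its copy of $F_j$. The quantity $\sigma+b_A$ is bounded away from zero, so the inductive hypothesis and the tangent bound imply
$$\beta_A\le(\alpha_j+O(\eta))\frac{\sigma+b_A}{1+\sigma}.$$
Since $\sum_A(\sigma+b_A)=bk(1+\sigma)$, we obtain $\sum_A\beta_A\le(\alpha_j+O(\eta))bk$.

For $y\in E^j$, let $m(y)$ count the chosen roots whose copies cover $y$. By Fact 2, the covered fraction of $E\times\{y\}$ is at most $1-e^{-m(y)/k}+\eta$. The average of $m(y)$ is $\sum_A\beta_A$. By Jensen's inequality, the total coverage is at most
$$1-e^{-(\alpha_j+O(\eta))b}+\eta\le1-e^{-\alpha_jb}+O(\eta).$$
The last bound is uniform in $b$ because $be^{-\alpha_jb}\le1/\alpha_j$. This proves the claim.

Take $\eta$ small enough and clear the constant denominators of the durations. The forest $F_d$ has polynomial size, and each root-to-leaf path has duration at most $B_d$. ∎

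A *polygon* with step $\xi$ and increments $\mu_1\ge\dots\ge\mu_J>0$, where $\sum_j\mu_j\le1$, is the profile that rises linearly by $\mu_j$ on $[(j-1)\xi,j\xi]$ and is constant after $J\xi$. Write $z^+=\max\{z,0\}$ and $\ln^+z=(\ln z)^+$.

**Lemma 6.** *For a polygon $p$ and $0<\lambda\le\mu_1/\xi$, put*
$$U_\lambda=\sum_j(\mu_j-\lambda\xi)^+,\qquad t_\lambda=\xi\sum_j\ln^+\frac{\mu_j}{\lambda\xi}.$$
*Then $\mathcal Gp(t_\lambda)=U_\lambda$. Moreover, for every $t\ge0$,*
$$\mathcal Gp(t)=\max\Bigl\{\sum_j\mu_j(1-e^{-s_j/\xi}):s_j\ge0,\ \sum_js_j\le t\Bigr\}.$$

*Proof.* The maximum of $p(s)-\lambda s$ equals $U_\lambda$ and is attained at some $s>0$. Hence $\psi_p(U_\lambda)=\lambda$. As $\lambda$ decreases, $t_\lambda$ ranges over $[0,\infty)$, and $dU_\lambda/dt_\lambda=\lambda$ outside finitely many points. The curve $(t_\lambda,U_\lambda)$ therefore solves the equation defining $\mathcal Gp$.

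The function $\mu_j(1-e^{-s/\xi})-\lambda s$ is maximized over $s\ge0$ at $s=\xi\ln^+(\mu_j/(\lambda\xi))$. These maximizers use total time $t_\lambda$ and have total value $U_\lambda$, so they are optimal for the budget $t_\lambda$. ∎

**Proof of Theorem 1.** Let $\hat p$ be the least concave majorant of $p$. It is bounded, nondecreasing and Lipschitz. Interpolate it on a long finite grid with small step $\xi$, where $1/\xi$ is an integer. Round the increments down to multiples of a small rational number and discard zeros. This gives a polygon $p^\circ$ with rational increments and
$$p-\epsilon/2\le p^\circ\le\hat p.$$
The case $p\equiv0$ is trivial, and otherwise we may assume that some increment remains. By Fact 1, $\mathcal Gp^\circ\le\mathcal Gp$.

Choose an integer $M\ge2/\epsilon$. For each increment $\mu_j$, take $M$ disjoint copies of the instance of Lemma 5, each with total weight $\mu_j/M$. Let $R=MB/\xi\ge h/\epsilon$.

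If the formula is satisfiable, cover the copies one at a time in order of $j$. The resulting schedule satisfies
$$f(S_{\langle sR\rangle})\ge p^\circ(s)-1/M\quad\text{for all }s,\tag{A.1}$$
and it has covered every copy by time $J\xi R$.

Otherwise, consider a closed multiset of duration at most $tR$. Let $b_jB$ be the average time it spends on a copy in group $j$. Then $\xi\sum_jb_j\le t$. By Lemma 5, Jensen's inequality and Lemma 6, its value is at most
$$\sum_j\mu_j(1-e^{-\alpha_{d-1}b_j})+\epsilon\le\mathcal Gp^\circ(\alpha_{d-1}t)+\epsilon.\qquad∎$$

**Proof of Theorem 2.** We apply the preceding construction directly to polygons, with a small error $\epsilon'$.

For coverage, take $p(s)=\min\{1,s\}$ and $T=R$. In the satisfiable case, coverage $1$ is attainable. Otherwise, a schedule of duration $tT$ has value at most $1-e^{-\alpha_{d-1}t}+\epsilon'$. This bound is concave in $t$, so a random schedule of expected duration at most $T$ has expected value at most $\alpha_d+\epsilon'$.

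For cost, take $\xi=1$ and $\mu_j$ proportional to $j^{-2}$ for $j\le J$, with total mass $1$. Then
$$\int_0^\infty(1-p)=\sum_j\mu_j(j-\tfrac12).$$
In Lemma 6 we have $1-U_\lambda=\sum_j\min\{\mu_j,\lambda\}$ and $-dt_\lambda/d\lambda=|\{i:\mu_i>\lambda\}|/\lambda$. Therefore
$$
\begin{aligned}
\int_0^\infty(1-\mathcal Gp)&=\sum_{i,j}\int_0^{\mu_i}\min\{\mu_j/\lambda,1\}\,d\lambda\\
&=\sum_j\mu_j\Bigl(1+\sum_{i<j}\bigl(2+2\ln\tfrac ji\bigr)\Bigr)\\
&=\sum_j\mu_j\bigl(4j-O(\ln(j+1))\bigr).
\end{aligned}
$$
The series $\sum1/j$ diverges and $\sum\ln(j+1)/j^2$ converges. So the ratio of the two integrals tends to $4$ as $J\to\infty$.

In the satisfiable case, (A.1) gives a schedule of cost at most $R\bigl(\int_0^\infty(1-p)+J/M\bigr)$. Otherwise, for any $H$, every schedule has
$$c^{HR}(f,S)\ge R\Bigl(\int_0^H\bigl(1-\mathcal Gp(\alpha_{d-1}t)\bigr)\,dt-H\epsilon'\Bigr).$$
Choose $J$, then $H$, then $1/\epsilon'$ and $M$ sufficiently large. The gap exceeds $4/\alpha_{d-1}-\epsilon/2$, even with costs truncated at $T=HR$.

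Finally, suppose an online algorithm as in the statement exists, and present the same job on every round. After polynomially many rounds, its average regret is smaller than any fixed fraction of the relevant gap. Its expected average coverage, or its expected average cost divided by $T$, then separates the two cases by a constant. Both quantities lie in $[0,1]$ and can be estimated by repetition. Cutting off runs that greatly exceed the expected running time gives a BPP algorithm for SAT. ∎

**Proof of Theorem 6.** *Part 1.* Form the forest of paths that start at sources, in which the parent of a path is obtained by deleting its last node. A path represents its last action. Jobs remain jobs under this identification, and every schedule in the forest gives a schedule in the digraph. Conversely, assign each execution in a digraph schedule a path extending that of an earlier execution which enables it. This preserves duration and value.

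*Part 2.* We replace each tree $Z$ with $m$ nodes by a forest $\Gamma(Z)$ whose actions are paths of $Z$, performed from top to bottom. Let $c$ be the deepest node whose subtree $Z_c$ has more than $m/2$ nodes, and let $P$ be the path from the root to $c$. Create a root representing $P$, and attach beneath it the forests $\Gamma(Y)$ for all components $Y$ of $Z-P$. Alongside this tree place $\Gamma(Z-Z_c)$, which is empty if $c$ is the root.

Every recursive call has at most $m/2$ nodes, so the depth is at most $1+\lfloor\log_2m\rfloor$. The calls have at most $3m/2-1$ nodes in total. For $m\ge2$, induction bounds the size by $1+(m/2)(3m/2-1)\le m^2$.

A closed set of $Z$ either contains $P$ or avoids $Z_c$. By induction, it is the disjoint union of the paths in some closed set of $\Gamma(Z)$. Thus the benchmark does not decrease. Conversely, schedules in $\Gamma(Z)$ expand to schedules in $Z$. Evaluating a job on the union of the chosen paths gives a job on $\Gamma(Z)$, and expanding a schedule can only improve its coverage at each time.

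*Part 3.* Let $P_v(o)>0$ be the probability of outcome $o$ of action $v$. The pairs $(v,o)$ form a forest of depth $d$. Keep one expert per action, and set
$$x_{(v,o)}=P_v(o)\,q_v/\tau_v.$$
A batch selects root action $v$ with probability $q_v/\tau_v$. After observing $(v,o)$, it launches each enabled child $w$ at rate $(q_w/\tau_w)/x_{(v,o)}$. Independently marking a Poisson process yields independent Poisson processes, so this is exactly a batch on the forest of pairs. Its expected duration is $1$, and Lemma 1 applies to it.

Give the learner the vector $y_v=\sum_oC_{(v,o)}/q_v$. Then (4.1) holds with $g_v=\sum_oP_v(o)g_{(v,o)}$.

Let $O$ be the random closed multiset of pairs that a fixed policy completes by time $s$, in an independent run. Let $O_v$ count its executions of $v$. The choice of an execution, and whether it finishes by time $s$, are determined before its outcome is drawn. Hence $\mathbb E[O_{(v,o)}]=P_v(o)\,\mathbb E[O_v]$. Lemma 1 gives
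$$\sum_v\mathbb E[O_v]\,g_v=\mathbb E\Bigl[\sum_{v,o}O_{(v,o)}g_{(v,o)}\Bigr]\ge\alpha_{d-1}\mathbb E[f(O\mid K)].$$
Also $\sum_v\tau_v\mathbb E[O_v]\le s$. Combining (4.1) with weights $\tau_v\mathbb E[O_v]/s$ proves Lemma 4 for the adaptive benchmark. The proofs of Theorems 3 and 4 then apply unchanged. ∎
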